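# Stabilized Mirror Descent and Dual Averaging: Following the Tangent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online mirror descent (OMD) can have linear regret when its learning rate decreases over time. Fang, Harvey, Portella and Friedlander repaired this with a stabilization step, and proved that the resulting algorithm has the regret bound of dual averaging (DA). We give a simpler proof of their theorem, with the same hypotheses and conclusion. The proof follows one number: the height of the current tangent plane of the mirror map at the comparison point, divided by the learning rate. Each step of the algorithm is a substitution in this expression, so neither the three-point identity nor the Pythagorean inequality is needed. Small changes give their bounds for primal stabilization, DA and composite costs.

## 1 Introduction

In online convex optimization, a player repeatedly chooses a point and then pays the value of a convex function at that point. The player's *regret* is the amount paid in excess of what a fixed point would have paid. When the number of rounds is unknown, it is natural to use a decreasing learning rate.

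DA tolerates such learning rates (Nesterov, 2009), but OMD may not (Orabona and Pál, 2018). Fang et al. (2022) showed that it suffices to pull each dual iterate of OMD slightly toward the initial one. Their main theorem bounds the regret of this *dual-stabilized* OMD (DS-OMD) without assuming strong convexity or a bounded Bregman diameter.

Our purpose is to simplify the proof of that theorem. Earlier proofs turn inner products into Bregman divergences and then arrange for most of the divergences to cancel. We observe that the linearized regret is an *affine* function of the comparison point, and we bound it directly by another affine function, a tangent plane of the mirror map. This has the following consequences.

- The bound for DS-OMD follows from a four-line calculation and one telescoping sum (Theorem 1). The only facts used are that a convex function lies above its tangents, and that a directional derivative at a minimizer is nonnegative.
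- Reordering the lines gives the bounds for primal-stabilized OMD and for DA (Theorems 2 and 3).
- Adding one term to the last line gives the bound for composite costs (Theorem 5).

These bounds are all due to Fang et al. Our contribution is the proof.

## 2 Related work

Mirror descent goes back to Nemirovski and Yudin (1983). Its usual analysis (Beck and Teboulle, 2003) rests on the three-point identity of Chen and Teboulle (1993). Fang et al. (2022) extend that analysis with an identity for mixtures of dual points.

Two later papers give other routes to their bound. Hsieh et al. (2021, Appendix A.3) analyze an optimistic version of DS-OMD using first-order optimality and the three-point identity. With the optimism removed, theirs is the shortest earlier proof we know, and Section 6 compares it with ours. Jacobsen and Cutkosky (2022) generalize DS-OMD to *centered* mirror descent, whose bound they derive from a general regret equality. The recent analysis of mirror descent with several anchors by Esposito et al. (2026, Section 6.1) again uses the three-point identity.

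We borrow three ideas. Centering the regularizer at the initial point is standard for DA, and Jacobsen and Cutkosky use it for stabilized updates. In the case of DA, our potential is essentially that of Nesterov (2009). Finally, Juditsky et al. (2019) showed that OMD and DA can be distinguished by which dual vector they keep after a projection, and this guides our passage from one algorithm to the other.

## 3 Formal definitions

We use the setting of Fang et al. Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex. In round $t$ the player chooses $x_t\in\mathcal X$ and receives a subgradient $\hat g_t$ at $x_t$ of a convex function $f_t\colon\mathcal X\to\mathbb R$. Thus
$$
f_t(x_t)-f_t(z)\le\langle \hat g_t,x_t-z\rangle\qquad\forall z\in\mathcal X. \tag{1}
$$
The regret against $z$ is $\operatorname{Regret}(T,z):=\sum_{t=1}^T\big(f_t(x_t)-f_t(z)\big)$.

The mirror map $\Phi$ is a closed convex function of Legendre type whose conjugate $\Phi^*$ is differentiable on $\mathbb R^n$. The interior $\mathcal D$ of its domain meets the relative interior of $\mathcal X$. The maps $\nabla\Phi\colon\mathcal D\to\mathbb R^n$ and $\nabla\Phi^*$ are inverse to each other, and we write $\hat x=\nabla\Phi(x)$. Specifying $\hat x$ therefore also specifies $x$. For $y\in\mathcal D$, the Bregman divergence and projection are
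$$
D_\Phi(x,y):=\Phi(x)-\Phi(y)-\langle\hat y,x-y\rangle,
\qquad
\Pi^\Phi_{\mathcal X}(y):=\operatorname*{arg\,min}_{x\in\mathcal X}D_\Phi(x,y).
$$
Under these assumptions the projection exists, is unique, and lies in $\mathcal X\cap\mathcal D$ (Bauschke and Borwein, 1997), so the algorithms of Section 4 are well defined. The regret bounds are stated in terms of
$$
D_\Phi\big({\textstyle{a\atop b}};c\big):=D_\Phi(a,c)-D_\Phi(b,c)=\Phi(a)-\Phi(b)+\langle\hat c,b-a\rangle. \tag{2}
$$

Throughout, $x_1\in\mathcal X\cap\mathcal D$, the learning rates satisfy $\eta_1\ge\eta_2\ge\cdots>0$, and $\gamma_t:=\eta_{t+1}/\eta_t$. The rates may depend on the observed costs. All bounds below are trivial when $\Phi(z)=+\infty$, so the proofs take $\Phi(z)$ to be finite.

## 4 Stabilized OMD

The intuition is as follows. Tilt the graph of $\Phi$ so that it rests on the horizontal plane at $x_1$, and consider the tangent plane of $\Phi/\eta_t$ at $x_t$. The gradient step changes the slope of this plane by $-\hat g_t$, which raises its height at $z$ by exactly $\langle\hat g_t,x_t-z\rangle$. The height at $z$ therefore records the regret. It cannot become too large, because a tangent plane stays below the graph.

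### 4.1 Dual-stabilized OMD

**Algorithm 1 (DS-OMD).** For $t=1,2,\dots$, play $x_t$, receive $\hat g_t$, and set
$$
\begin{aligned}
\hat w_{t+1}&=\hat x_t-\eta_t\hat g_t &&\quad\triangleright\ \text{gradient step}\\
\hat y_{t+1}&=\gamma_t\hat w_{t+1}+(1-\gamma_t)\hat x_1 &&\quad\triangleright\ \text{stabilization}\\
x_{t+1}&=\Pi^\Phi_{\mathcal X}(y_{t+1}) &&\quad\triangleright\ \text{projection}
\end{aligned}
$$

**Theorem 1** (Fang et al., 2022, Theorem 3). *For all $T\ge1$ and $z\in\mathcal X$, Algorithm 1 satisfies*
$$
\operatorname{Regret}(T,z)\le\sum_{t=1}^T S_t+\frac{D_\Phi(z,x_1)}{\eta_{T+1}},
\qquad\text{where}\quad
S_t:=\frac{D_\Phi\big({x_t\atop x_{t+1}};w_{t+1}\big)}{\eta_t}. \tag{3}
$$

**Proof.** Subtracting an affine function from $\Phi$ translates all dual iterates by the same vector, and changes no divergence or primal iterate. So we may assume that $\Phi=D_\Phi(\cdot,x_1)$. Then
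$$
\Phi\ge0,\qquad\Phi(x_1)=0,\qquad\hat x_1=0, \tag{4}
$$
and stabilization says that $\hat y_{t+1}/\eta_{t+1}=\hat w_{t+1}/\eta_t$. Also, if $x=\Pi^\Phi_{\mathcal X}(y)$, then the derivative of $D_\Phi(\cdot,y)$ at $x$ toward any $u\in\mathcal X$ is nonnegative. That is,
$$
\langle\hat y,u-x\rangle\le\langle\hat x,u-x\rangle. \tag{5}
$$

Define the scaled tangent height
$$
L_t:=\frac{\Phi(x_t)+\langle\hat x_t,z-x_t\rangle}{\eta_t}.
$$
Then
$$
\begin{aligned}
L_t+f_t(x_t)-f_t(z)
&\le\frac{\Phi(x_t)+\langle\hat w_{t+1},z-x_t\rangle}{\eta_t}
&&\text{(gradient step and (1))}\\
&=S_t+\frac{\Phi(x_{t+1})+\langle\hat w_{t+1},z-x_{t+1}\rangle}{\eta_t}
&&\text{(definition (2))}\\
&\le S_t+\frac{\Phi(x_{t+1})+\langle\hat y_{t+1},z-x_{t+1}\rangle}{\eta_{t+1}}
&&\text{(stabilization, }\Phi\ge0,\ \eta_{t+1}\le\eta_t)\\
&\le S_t+L_{t+1}
&&\text{(projection and (5)).}
\end{aligned}\tag{6}
$$
Sum over $t$. We have $L_1=0$ by (4), and $L_{T+1}\le\Phi(z)/\eta_{T+1}=D_\Phi(z,x_1)/\eta_{T+1}$ by convexity. ∎

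### 4.2 Primal-stabilized OMD

Primal stabilization projects first and mixes in $x_1$ afterward. The last two lines of (6) change places accordingly.

**Algorithm 2 (Primal-stabilized OMD).** For $t=1,2,\dots$, play $x_t$, receive $\hat g_t$, and set
$$
\hat w_{t+1}=\hat x_t-\eta_t\hat g_t,\qquad
y_{t+1}=\Pi^\Phi_{\mathcal X}(w_{t+1}),\qquad
x_{t+1}=\gamma_ty_{t+1}+(1-\gamma_t)x_1.
$$

**Theorem 2** (Fang et al., 2022, Theorem 5). *Let $z\in\mathcal X$, and suppose that $D_\Phi(z,\cdot)$ is convex on $\mathcal X\cap\mathcal D$. For all $T\ge1$, Algorithm 2 satisfies the bound (3) with $S_t$ replaced by $S_t':=D_\Phi\big({x_t\atop y_{t+1}};w_{t+1}\big)/\eta_t$.*

**Proof.** Normalize $\Phi$ as in (4), and keep the definition of $L_t$. The function
$$
\ell(x):=\Phi(x)+\langle\hat x,z-x\rangle=\Phi(z)-D_\Phi(z,x)
$$
is concave on $\mathcal X\cap\mathcal D$ and vanishes at $x_1$, so $\gamma_t\ell(y_{t+1})\le\ell(x_{t+1})$. The first two lines of (6), with $y_{t+1}$ in place of $x_{t+1}$, followed by (5), give
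$$
L_t+f_t(x_t)-f_t(z)
\le S_t'+\frac{\Phi(y_{t+1})+\langle\hat w_{t+1},z-y_{t+1}\rangle}{\eta_t}
\le S_t'+\frac{\ell(y_{t+1})}{\eta_t}
\le S_t'+L_{t+1}.
$$
Sum over $t$ as before. ∎

### 4.3 Dual averaging

DA keeps the unprojected dual point, so we use that point as the slope of the plane.

**Algorithm 3 (DA).** Let $y_1=x_1$. For $t=1,2,\dots$, play $x_t$, receive $\hat g_t$, and set
$$
\hat y_{t+1}=\hat x_1-\eta_{t+1}\sum_{i\le t}\hat g_i,\qquad x_{t+1}=\Pi^\Phi_{\mathcal X}(y_{t+1}).
$$

**Theorem 3** (Fang et al., 2022, Theorem 8). *For all $T\ge1$ and $z\in\mathcal X$, Algorithm 3 satisfies (3), where $w_{t+1}:=\nabla\Phi^*(\hat x_t-\eta_t\hat g_t)$.*

**Proof.** Normalize $\Phi$ as in (4). Put $s_t:=\hat y_t/\eta_t$, so that $s_{t+1}=s_t-\hat g_t$, and let
$$
M_t:=\Phi(x_t)/\eta_t+\langle s_t,z-x_t\rangle.
$$
Applying (5) with $y=y_t$ and $u=x_{t+1}$ gives
$$
\langle s_{t+1},x_{t+1}-x_t\rangle\le\langle\hat w_{t+1},x_{t+1}-x_t\rangle/\eta_t. \tag{7}
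$$
Therefore
$$
\begin{aligned}
M_t+f_t(x_t)-f_t(z)
&\le\Phi(x_t)/\eta_t+\langle s_{t+1},z-x_t\rangle&&\text{(by (1))}\\
&\le S_t+\Phi(x_{t+1})/\eta_t+\langle s_{t+1},z-x_{t+1}\rangle&&\text{(by (2) and (7))}\\
&\le S_t+M_{t+1}&&(\Phi\ge0,\ \eta_{t+1}\le\eta_t).
\end{aligned}
$$
Sum over $t$. We have $M_1=0$, and $M_{T+1}\le L_{T+1}\le\Phi(z)/\eta_{T+1}$ by (5) and convexity. ∎

### 4.4 Remarks

The third line of (6) explains the choice of $\gamma_t$. Changing the denominator from $\eta_t$ to $\eta_{t+1}$ multiplies the slope of the plane by $\eta_t/\eta_{t+1}$. In ordinary OMD, this can lower its height at $z$ by a large amount. Stabilization multiplies the slope by the reciprocal factor.

The same line discards exactly $(1/\eta_{t+1}-1/\eta_t)D_\Phi(x_{t+1},x_1)$, so this quantity may be subtracted from $S_t$ in Theorem 1. That is the improvement appearing in Lemma 1 of Jacobsen and Cutkosky (2022).

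## 5 Applications

For completeness, we recall how the abstract bounds give the familiar one.

**Corollary 4.** *Suppose that $\Phi$ is $\rho$-strongly convex on $\mathcal X$ for a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. In the setting of each of Theorems 1–3,*
$$
\operatorname{Regret}(T,z)\le\sum_{t=1}^T\frac{\eta_t\|\hat g_t\|_*^2}{2\rho}+\frac{D_\Phi(z,x_1)}{\eta_{T+1}}.
$$

**Proof.** Let $\delta:=\|x_{t+1}-x_t\|$. Substituting $\hat w_{t+1}=\hat x_t-\eta_t\hat g_t$ in (2) gives
$$
S_t=\langle\hat g_t,x_t-x_{t+1}\rangle-\frac{D_\Phi(x_{t+1},x_t)}{\eta_t}
\le\|\hat g_t\|_*\delta-\frac{\rho\delta^2}{2\eta_t}
\le\frac{\eta_t\|\hat g_t\|_*^2}{2\rho}.
$$
For $S_t'$, replace $x_{t+1}$ by $y_{t+1}$. ∎

With bounded subgradients and $\eta_t\propto1/\sqrt t$, this gives regret $O(\sqrt T)$ against each $z\in\mathcal X\cap\operatorname{dom}\Phi$.

## 6 Comparing the analyses

Fang et al. first expand $\langle\hat g_t,x_t-z\rangle$ by the three-point identity. A separate claim then bounds $D_\Phi(z,w_{t+1})$ from below, using their mixture identity and the Pythagorean inequality. Substituting this claim produces two telescoping sums.

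The route of Hsieh et al., specialized to DS-OMD, is shorter. With $\lambda_t=1/\eta_t$, one splits the optimality condition into two inner products and applies the three-point identity to each:
$$
\begin{aligned}
\langle\hat g_t,x_{t+1}-z\rangle\le{}&\lambda_t\big[D_\Phi(z,x_t)-D_\Phi(z,x_{t+1})-D_\Phi(x_{t+1},x_t)\big]\\
&+(\lambda_{t+1}-\lambda_t)\big[D_\Phi(z,x_1)-D_\Phi(z,x_{t+1})-D_\Phi(x_{t+1},x_1)\big].
\end{aligned}
$$
One then merges two of the six divergences, discards another, and adds $\langle\hat g_t,x_t-x_{t+1}\rangle$ to both sides. It remains to telescope two sums and convert what is left into $S_t$.

| Proof of (3) | Bregman identities | Fact about the projection | Telescoping sums |
|---|---|---|---|
| Fang et al. | three-point and mixture | Pythagorean inequality | two |
| Hsieh et al., specialized | three-point twice, and once more to reach $S_t$ | first-order condition | two |
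| Section 4.1 | none beyond the normalization (4) | first-order condition | one |

The arguments are related, since $L_t=\big(D_\Phi(z,x_1)-D_\Phi(z,x_t)\big)/\eta_t$ combines the two quantities that the earlier proofs telescope separately. Each of those quantities contains $\Phi(z)$, which appears in neither the update nor the linearized regret. The Bregman identities insert this term in every round, and the subsequent regrouping cancels it. In the difference $L_t$ it is absent, so each update can be substituted as it stands. The value $\Phi(z)$ enters our proof once, in its last sentence.

## 7 Dual-stabilized OMD for composite functions

Now let $\mathcal X=\mathbb R^n$, and let the cost in round $t$ be $f_t+\Psi$ for a fixed convex function $\Psi\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Write $\operatorname{Regret}^\Psi$ for the regret with these costs. The composite algorithm of Fang et al. starts at $x_1\in\mathcal D\cap\operatorname{dom}\Psi$ and replaces the projection in Algorithm 1 by
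$$
x_{t+1}=\operatorname*{arg\,min}_x\big(D_\Phi(x,y_{t+1})+\eta_{t+1}\Psi(x)\big).
$$
As the definition of the algorithm requires, we assume that these minimizers exist and lie in $\mathcal D$.

**Theorem 5** (cf. Fang et al., 2022, Section 8). *For all $T\ge1$ and $z\in\operatorname{dom}\Psi$,*
$$
\operatorname{Regret}^\Psi(T,z)\le\sum_{t=1}^TS_t+\frac{D_\Phi(z,x_1)}{\eta_{T+1}}+\Psi(x_1)-\Psi(x_{T+1}).
$$

If $x_1$ minimizes $\Psi$, as the proof of Fang et al. assumes, then the final difference may be dropped. This gives their bound.

**Proof.** Write $x=x_{t+1}$ and $y=y_{t+1}$. For $\varepsilon\in(0,1)$, minimality of $x$ and convexity of $\Psi$ give
$$
0\le D_\Phi\big(x+\varepsilon(z-x),y\big)-D_\Phi(x,y)+\varepsilon\eta_{t+1}\big(\Psi(z)-\Psi(x)\big).
$$
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ yields
$$
\langle\hat y,z-x\rangle\le\langle\hat x,z-x\rangle+\eta_{t+1}\big(\Psi(z)-\Psi(x)\big).
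$$
Use this in place of (5) in the proof of Theorem 1. The last line of (6) becomes $S_t+L_{t+1}+\Psi(z)-\Psi(x_{t+1})$. Add $\Psi(x_t)-\Psi(z)$ to both sides and sum over $t$. ∎
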